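# Completeness of Orientation Rules with Expert Knowledge, One Node at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of adding expert knowledge to a Markov equivalence class of maximal ancestral graphs (MAGs). Venkateswaran and Perković (2024) proved that four orientation rules are complete for graphs with a chordal skeleton and no minimal collider paths. Their proof transforms and orients join trees. We first give a short proof that deletes a simplicial node and reinserts it by an explicit formula. Its only outside ingredient is Dirac's lemma. Second, the same argument shows that every ancestral completion of a clique, and not only of an edge, occurs in a represented MAG. Finally, we derive the two companion theorems that allow minimal collider paths, with one orientation rule fewer among the hypotheses.

## 1 Introduction

We consider the MAGs in a Markov equivalence class that carry some edge marks supplied by an expert. As a running example, take nodes A, B, C, D, with every pair adjacent except B and D. Suppose that the essential ancestral graph G has a circle at both ends of every edge. An expert who knows that C does not cause B supplies B ∘→ C. Orientation rules then produce the graph

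> G′: A ∘−∘ B, A ∘−∘ C, B ∘→ C, A → D, C → D.

The rules are complete here: each circle left in G′ is a tail in one of the remaining MAGs and an arrowhead in another. This example is from Venkateswaran and Perković (2024), abbreviated VP below. Their main theorem (Theorem 29 in the current arXiv version) establishes completeness whenever the skeleton is chordal and there are no minimal collider paths. Their Theorems 30 and 32 carry it over to two wider settings.

Other work with latent variables treats tiered knowledge (Andrews et al., 2020), local knowledge (Wang et al., 2022), and knowledge consisting of tails (Wang and Zhou, 2026). The last paper also shows that the unrestricted problem is NP-hard. We know of no proof of VP's theorem besides the original, which repairs and generalizes the join tree argument of Meek (1995). That proof uses four algorithms on join trees and ten lemmas.

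Our proof has relatives in the setting without latent variables. Dor and Tarsi (1992) extend a partially directed graph by repeatedly deleting a node that can be made a sink. Fang et al. (2022) characterize the graphs produced by Meek's rules through chordality and conditions on neighborhoods, and Taeb et al. (2025) use simplicial nodes to refine such graphs. Without expert knowledge, it is known that a clique of a chordal graph can be oriented first and in any order (see Wienöbst et al., 2023). Inserting a simplicial node is also a standard way to generate acyclic orientations (see Mühlherr and Poullot, 2026). What we add is that, once the rules have been applied, *any* simplicial node can be inserted into *any* valid orientation of the other nodes. The node need not be a sink, and no earlier choice has to be revised.

Section 2 fixes terminology. Section 3 presents the main theorem and the two lemmas that prove it. Section 4 treats graphs with minimal collider paths, and Section 5 concludes. Full proofs are in the supplement, where Section B contains the proof of the main theorem.

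## 2 Preliminaries

**Nodes and edges.** Graphs are finite and simple. A *partial mixed graph* has edges of the forms →, ↔, ∘→ and ∘−∘. A *mixed graph* has only the first two. A tail is therefore always opposite an arrowhead. The symbol • stands for an arbitrary mark, and writing A •→ B includes the assertion that A and B are distinct and adjacent. A *completion* of G is a mixed graph obtained by replacing each circle with a tail or an arrowhead. We write G[**W**] for an induced subgraph and G − V for the result of deleting V.

**Chordal graphs.** A skeleton is *chordal* if each cycle on four or more nodes has a chord. A *clique* is a possibly empty set of pairwise adjacent nodes. A node is *simplicial* if its neighbors form a clique.

**Collider paths.** An interior node S of a path is a *collider* if the path contains X •→ S ←• Y. The collider is *unshielded* if X and Y are nonadjacent. A *collider path* has at least two edges, and all its interior nodes are colliders. Subsequences of a path always keep its endpoints. A collider path is *minimal* if its endpoints are nonadjacent and no proper subsequence is a collider path. Thus, a graph has no minimal collider paths exactly when no collider path joins two nonadjacent nodes.

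**Ancestral and maximal graphs.** A *directed or almost directed cycle* has the form V₁ → ⋯ → Vₖ •→ V₁. A graph without one is *ancestral*. An *inducing path* is a collider path with nonadjacent endpoints in which each interior node has a directed path to an endpoint. A *MAG* is an ancestral mixed graph without inducing paths (Richardson and Spirtes, 2002). A graph *represents* a MAG if the MAG is a completion of it with the same minimal collider paths.

**Essential ancestral graphs.** The *essential ancestral graph* of a Markov equivalence class shows the marks on which all members agree and has circles elsewhere. A *restricted essential ancestral graph* does the same for the nonempty set of members that carry some given marks.

**Orientation rules.** A graph is *closed* under a rule if the rule applies nowhere in it. Rules R1, R2 and R8 are as in Zhang (2008), and R11 is due to VP.

- **R1.** Turn B ∘−• C into B → C when A •→ B and A, C are nonadjacent.
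- **R2.** Turn A •−∘ C into A •→ C when A → B •→ C or A •→ B → C.
- **R8.** Turn A ∘→ C into A → C when A → B → C.
- **R11.** Turn A ∘−• D into A → D when B •→ C → D, A is adjacent to B and C, and B, D are nonadjacent.

## 3 Completeness for Chordal Graphs

**Theorem 1** (VP, Theorem 29). *Let G′ be an ancestral partial mixed graph with a chordal skeleton and no minimal collider paths, closed under R1, R2, R8 and R11. Then G′ represents at least one MAG, and:*

*(i) for each edge A ∘−∘ B, each of A → B, A ← B and A ↔ B occurs in a MAG represented by G′;*

*(ii) for each edge A ∘→ B, each of A → B and A ↔ B occurs in a MAG represented by G′.*

VP also assume that G′ is maximal, which is automatic when there are no minimal collider paths. Theorem 1 consists of the cases **K** = ∅ and **K** = {A, B} of the next result.

**Theorem 2.** *Let G′ be as in Theorem 1 and let **K** be a clique. Every ancestral completion of G′[**K**] is an induced subgraph of a MAG represented by G′.*

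The proof uses one property that makes sense both for G′ and for the MAG under construction.

**Definition 3** (Locally Closed Graph). A partial mixed graph is *locally closed* if it satisfies the following conditions.

- **(T)** Let A and C be adjacent. If A → B •→ C or A •→ B → C, then A •→ C. If A → B → C, then A → C.
- **(N)** Let S and T, possibly equal, be common neighbors of distinct nonadjacent nodes X and Y. If X •→ S, then T → Y.

Both conditions pass to induced subgraphs.

**Lemma 4.** *(i) A graph as in Theorem 1 is locally closed. (ii) A locally closed mixed graph with a chordal skeleton is a MAG without minimal collider paths.*

**Lemma 5** (Inserting a Simplicial Node). *Let V be a simplicial node of a locally closed graph G′. Every locally closed completion M of G′ − V extends to a locally closed completion of G′.*

Theorem 2 follows by deleting simplicial nodes until only **K** remains and then inserting them in reverse order. At each insertion, V receives only the children that it must have and all the parents that it can have. Its other edges become bidirected.

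**Example 1.** Take G′ from Section 1 and **K** = {A, C}. Delete B and then D. Reinserting D restores A → D ← C. When B is reinserted, it needs no children, and C cannot be its parent because of B ∘→ C. The node A can be its parent exactly when A •→ C. Prescribing A → C or A ↔ C therefore gives A → B ↔ C. Prescribing A ← C gives A ↔ B ↔ C.

**Remark 6.** If G′ has only → and ∘−∘ edges and the completion on **K** is directed, the construction returns a directed acyclic graph (DAG). It therefore also proves the chordal case of Meek's (1995) completeness theorem.

## 4 Completeness in the Presence of Minimal Collider Paths

Let G be an essential ancestral graph. Call an edge *inner* if it is ∘−∘ in G, and *outer* otherwise. A *bucket* is the node set of a connected component of the graph formed by all nodes and the inner edges. As in Zhang (2008) and VP, we orient the buckets separately.

**Theorem 7.** *Let G be an essential ancestral graph. Let G′ be an ancestral partial mixed graph that has the same skeleton and minimal collider paths as G, keeps all tails and arrowheads of G, and is closed under R1, R2, R8 and R11. Assume that*

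*(I) every ∘→ edge of G is directed or bidirected in G′, or*

*(II) no ∘→ edge of G is bidirected in G′.*

*Then G′[**B**] satisfies the hypotheses of Theorem 1 for every bucket **B**. Replace each G′[**B**] by any MAG that it represents, and turn all other circles of G′ into tails. The result M is a MAG represented by G′.*

**Corollary 8** (VP, Theorems 30 and 32). *In the setting of Theorem 7:*

*(i) each completion of a single inner edge of G′ occurs in a MAG represented by G′;*

*(ii) under (I), G′ is a restricted essential ancestral graph;*

*(iii) under (II), some MAG represented by G′ has A → B for every A ∘→ B of G.*

VP additionally assume closure under their rule R4 for almost discriminating paths. We do not use that assumption.

## 5 Discussion

In the chordal setting, the four rules reduce to a condition on triangles and a condition on common neighbors of nonadjacent nodes. A simplicial node is never such a common neighbor, and directed edges among its neighbors are transitive. These two facts allow a single insertion step to replace both the join tree transformations and the separate procedures for orienting cliques.

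Our results do not address arbitrary knowledge on ∘→ edges. By Wang and Zhou (2026), no polynomial-time set of sound rules is complete in that generality unless P = NP.

---

# Supplement

## A Additional Preliminaries and Existing Results

We use two elementary observations.

**(O1)** *In a mixed graph, a shortest directed or almost directed cycle has no chord.* Suppose that V₁ → ⋯ → Vₖ •→ V₁ has a chord between Vᵢ and Vⱼ, with i < j. An arrowhead at Vᵢ closes the shorter cycle Vᵢ → ⋯ → Vⱼ •→ Vᵢ. Otherwise the chord is Vᵢ → Vⱼ, and it shortens the directed path.

**(O2)** *Let M be a completion of G. If every minimal collider path of M is a collider path in G, then M and G have the same minimal collider paths.* Collider paths of G are collider paths of M, so the given paths are minimal in G. Conversely, a minimal collider path of G has a subsequence that is a minimal collider path of M. This subsequence is a collider path in G, so it is the whole path.

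### A.1 Existing Results

**Lemma 9** (Dirac, 1961). *A chordal graph that is not complete has two nonadjacent simplicial nodes.*

The next two results are needed only for Section 4.

**Theorem 10** (Zhao et al., 2005, Theorem 2.1). *Two MAGs on the same nodes are Markov equivalent exactly when their skeletons and minimal collider paths agree.*

With (O2), this shows that an essential ancestral graph represents exactly the members of its class.

**Lemma 11** (Zhang, 2008: Lemmas A.1 and 4.1, Theorem 2, and rules R1, R2, R4). *An essential ancestral graph G has the following properties.*

- **(Z1)** *If A •→ B ∘−• C, then A •→ C.*
- **(Z2)** *The ∘−∘ edges form a chordal graph.*
- **(Z3)** *Some member M₀ of the class has A → B for every A ∘→ B of G.*
- **(Z4)** *G is closed under R1 and R2. Also, let ⟨V₀, …, Vⱼ, Y⟩, j ≥ 2, be a path with V₀ and Y nonadjacent, on which V₁, …, Vⱼ₋₁ are colliders and parents of Y. Then the mark at Vⱼ on its edge to Y is not a circle.*

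## B Supplement to Section 3

In a mixed graph, (T) and (N) are equivalent to the following.

- **(T′)** If A → B → C and A, C are adjacent, then A → C.
- **(N′)** No distinct nonadjacent X, Y have common neighbors S, T, possibly equal, with X •→ S and Y •→ T.

For (N), this holds because an edge that is not T → Y has an arrowhead at T. If the first assertion of (T) fails, then C → A. Applying (T′) to C → A → B or to B → C → A then contradicts the arrowhead on the remaining edge.

**Proof of Theorem 2.** By Lemma 4, it suffices to show that when G′ is locally closed with a chordal skeleton, the given completion of G′[**K**] extends to a locally closed completion of G′. We use induction on the number of nodes.

If **K** contains all nodes, the given completion satisfies (T′) because it is ancestral, and (N′) is vacuous. Otherwise there is a simplicial node V outside **K**. This is clear if the skeleton is complete, and follows from Lemma 9 if it is not. Apply the induction hypothesis to G′ − V, and then Lemma 5. ∎

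### B.1 Supporting Results

**Proof of Lemma 4.** (i) In the first assertion of (T), the mark at C on the edge to A is not a tail, by ancestrality. It is not a circle, by R2. In the second assertion, the mark at A is moreover not an arrowhead, by ancestrality, and not a circle, by R8.

For (N), let X •→ S. The mark at S on its edge to Y is not a circle, by R1. It is not an arrowhead, since no collider path joins X and Y. Hence S → Y, which settles the case T = S.

If T ≠ S, chordality of the cycle X, S, Y, T makes S and T adjacent. By R11, the mark at T on its edge to Y is not a circle. Suppose that it is an arrowhead. Then T → X by the case already settled. Applying (T) to S → Y •→ T and to T → X •→ S gives S ↔ T. Now X •→ S ↔ T ←• Y is a collider path, a contradiction. So T → Y.

(ii) By (O1) and chordality, a shortest directed or almost directed cycle would be a triangle, and (T′) excludes this.

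Suppose that ⟨X, S, …, T, Y⟩, possibly with S = T, is a shortest collider path with nonadjacent endpoints. Removing X or Y leaves an edge or a shorter collider path. So S is adjacent to Y, and T is adjacent to X. This contradicts (N′). Hence there are no minimal collider paths and no inducing paths. ∎

**Proof of Lemma 5.** Let **N** be the clique of neighbors of V. By (T′), the relation → of M is transitive on **N**. Define two subsets of **N**.

- T ∈ **Ch** if, for some edge V → S of G′, either S = T or S → T is in M.
- T ∈ **Pa** if M has T •→ S for every edge V •→ S of G′, and has T → S for every edge V → S of G′.

Within M[**N**], these sets have three properties.

(a) *A child of a node in **Ch** is in **Ch**.* This is transitivity.

(b) *A parent of a node in **Pa** is in **Pa**.* Apply (T) to U → T •→ S and to U → T → S. Here U ≠ S, because their edges to T carry different marks at U and at S.

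(c) *Every node in **Pa** is a parent of every node in **Ch**.* This follows from the definitions and transitivity. In particular, the two sets are disjoint.

Extend M to a mixed graph M⁺ by setting

> T → V for T ∈ **Pa**,  V → T for T ∈ **Ch**,  V ↔ T for all other T ∈ **N**.

*M⁺ keeps the marks of G′.* There are four kinds of mark to check.

- If V → T is in G′, then T ∈ **Ch**.
- If V •→ T is in G′, then T ∉ **Pa**, since M has no loop at T.
- If T → V is in G′, then (T) in G′ supplies all the marks required for T ∈ **Pa**, and M keeps them.
- If T •→ V is in G′, then (T) in G′ gives T •→ S for each V → S. So T ∉ **Ch**.

*M⁺ satisfies (T′).* Consider A → B → C in a triangle containing V. The cases V = A, V = C and V = B are (a), (b) and (c), respectively.

*M⁺ satisfies (N′).* Since V is simplicial, it is not a common neighbor of nonadjacent nodes. So we only need to check pairs consisting of V and a node W not adjacent to V. Let U and T be common neighbors of V and W, with W •→ U in M. We must show that T ∈ **Pa**.

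Take any edge V •→ S of G′. If S were adjacent to W, then (N) in G′ would give U → W, contrary to W •→ U in M. So S and W are nonadjacent. Since **N** is a clique, U and T are common neighbors of W and S. Now (N) in M gives T → S. This holds for every such S, so T ∈ **Pa**. ∎

**Proof of Remark 6.** In the preceding proof, suppose that M is directed and that each edge V •→ S of G′ is V → S. A node of **N** outside **Ch** is then a parent of every such S, so it is in **Pa**. No bidirected edge is created. ∎

## C Supplement to Section 4

Throughout this section, G, G′ and M are as in Theorem 7, and M₀ is as in (Z3). Every outer edge has an arrowhead in G. By construction, **every arrowhead of M on an outer edge is already in G′**. Also, G′ satisfies (T), because the proof of (T) in Lemma 4 used only ancestrality, R2 and R8.

**Proof of Theorem 7.** By Lemma 12 below, all edges within a bucket **B** are inner. Hence G′[**B**] has a chordal skeleton, by (Z2). It has no minimal collider path, since such a path would be a collider path in G. It inherits ancestrality and closure under the rules from G′. This proves the first assertion.

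Lemmas 14 and 16 show that M is a MAG. By Lemma 15 and (O2), it has the minimal collider paths of G, which are those of G′. ∎

**Proof of Corollary 8.** Parts (i) and (iii) follow from Theorems 1 and 7. By Theorem 10, the members of the class that carry the marks of G′ are exactly the MAGs represented by G′, and Theorem 7 provides at least one. Under (I), all circles of G′ lie on inner edges. So (i) implies (ii). ∎

### C.1 Supporting Results

**Lemma 12.** *Let X •→ Y be in G, and let Y′ be in the bucket of Y. Then X •→ Y′ is in G, and this edge is bidirected exactly when X •→ Y is. In particular, X is not in the bucket of Y.*

**Proof.** By induction along inner edges, we may assume Y ∘−∘ Y′. Then (Z1) gives X •→ Y′. If X ↔ Y and either X → Y′ or X ∘→ Y′, then R2 or (Z1) gives Y •→ Y′, a contradiction. The converse is symmetric. ∎

**Lemma 13.** *Every unshielded collider of M is one in G.*

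**Proof.** Let X •→ S ←• Y be unshielded in M. It does not lie within a bucket, so one of its edges, say X •→ S, is outer. That arrowhead is in G′. By R1, the other mark at S is not a circle in G′. The triple is therefore a minimal collider path in G′, and so in G. ∎

**Lemma 14.** *M is ancestral.*

**Proof.** First suppose that A → B → C •→ A is in M. This triangle does not lie within a bucket, so at most one of its edges is inner.

Under (I), two of its edges have the same form in G′ as in M. Condition (T) in G′ then contradicts the third edge.

Under (II), the outer edges of M agree with M₀, so exactly one edge is inner. By Lemma 12, the two edges at the opposite node are both directed out of it, both directed into it, or both bidirected. No node of A → B → C •→ A has this property.

By (O1), it remains to exclude a chordless cycle V₁ → ⋯ → Vₖ •→ V₁ with k ≥ 4. The mark at V₁ on the last edge is not a tail in G. So some member M₁ of the class has Vₖ •→ V₁. The nodes V₁, …, Vₖ₋₁ are unshielded non-colliders on the cycle in M. They are therefore not colliders in G, nor in M₁. Starting from Vₖ •→ V₁, this forces V₁ → V₂ → ⋯ → Vₖ in M₁, which contradicts its ancestrality. ∎

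Step 1 of the next proof adapts the analysis of minimal collider paths in Zhao et al. (2005) and in VP's Theorem 2 and Lemma 4.

**Lemma 15.** *Every collider path of M with nonadjacent endpoints has a subsequence that is a collider path in G.*

**Proof.** Let p = ⟨V₀, …, Vₙ⟩ be a shortest counterexample. Then p is a minimal collider path of M, and n ≥ 3 by Lemma 13. It is not a collider path in G′, since it would be minimal there and hence a collider path in G. Every chord of p is directed out of an interior node in M, since any other chord would give a shorter collider subsequence.

Call an interior node *new* if it is not a collider on p in G. We note the following.

> (†) If Vᵢ₋₁ → Vᵢ₊₁ is in M and Vᵢ₊₁ •→ Vᵢ is in G, then Vᵢ is not new.

Otherwise G has Vᵢ₊₁ •→ Vᵢ ∘−• Vᵢ₋₁, and (Z1) contradicts the tail at Vᵢ₋₁.

*Step 1. If Vᵢ is new, then either i = n − 1 and V₁, …, Vₙ₋₂ are parents of Vₙ in M, or i = 1 and V₂, …, Vₙ₋₁ are parents of V₀ in M.*

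By Lemma 13, a chord joins Vᵢ₋₁ and Vᵢ₊₁. By symmetry, suppose that it is Vᵢ₋₁ → Vᵢ₊₁. Let j < i be the largest index such that Vⱼ is not a parent of Vᵢ₊₁. This index exists because no chord is directed out of V₀, and j ≤ i − 2.

A chord between Vⱼ and Vᵢ₊₁ would have to be Vᵢ₊₁ → Vⱼ. It would close the cycle Vⱼ₊₁ → Vᵢ₊₁ → Vⱼ •→ Vⱼ₊₁, contrary to Lemma 14. So ⟨Vⱼ, …, Vᵢ₊₁⟩ has nonadjacent endpoints.

If this subpath is shorter than p, it has a subsequence that is a collider path in G. The last interior node of that subsequence is not a parent of Vᵢ₊₁ in M, so it is Vᵢ. This contradicts (†). Hence j = 0 and i + 1 = n.

*Step 2. Both V₁ and Vₙ₋₁ are new.*

Some node is new, so by Step 1 and symmetry we may assume that Vₙ₋₁ is. Suppose that V₁ is not. Then V₁, …, Vₙ₋₂ are colliders on p in G and parents of Vₙ in M.

Apply (Z4) to ⟨V₀, …, Vⱼ, Vₙ⟩ for j = 1, …, n − 1 in turn, using R1 when j = 1. Each time, the mark at Vⱼ on its edge to Vₙ is not a circle in G, so it agrees with M. At the last step we obtain Vₙ •→ Vₙ₋₁ in G, contrary to (†).

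*Step 3. The contradiction.*

Write X = V₀, S = V₁, T = Vₙ₋₁ and Y = Vₙ. By Steps 1 and 2, M contains S → Y and T → X.

Suppose that n ≥ 4. Then S and T are nonadjacent, since a chord would close S → T → X •→ S or T → S → Y •→ T. From T ↔ Vₙ₋₂ → Y and ancestrality, we get T •→ Y in M. So S → Y ←• T is an unshielded collider, and Lemma 13 makes the last edge of p outer. By symmetry, the first edge is outer. Every other edge of p meets one of V₂, …, Vₙ₋₂, which are not new, so it is outer too. Then p is a collider path in G′, a contradiction.

Suppose that n = 3. Within {X, S, T, Y}, the only collider path of M from X to Y is p, and p is not a collider path in G′. So the subgraph of G′ on these four nodes satisfies the hypotheses of Theorem 1, and hence (N). Since Y •→ T and X •→ S are in M, condition (N) shows that neither X •→ S nor Y •→ T is in G′. Both edges are therefore inner.

The buckets containing {X, S} and {T, Y} are distinct, since p cannot lie within a bucket. So the edge S → Y of M is outer, and in G it has an arrowhead at Y only. By Lemma 12, the edge between S and T has an arrowhead at T only in G. The same argument for T → X shows that it has an arrowhead at S only, a contradiction. ∎

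**Lemma 16.** *M has no inducing path.*

**Proof.** Otherwise, passing to a subsequence gives an inducing path ⟨A, Q₁, …, Qₖ, B⟩ that is a minimal collider path of M. By Lemma 15, it is a collider path in G.

No Qᵢ is in the bucket of B. For i = 1, Lemma 12 would make A and B adjacent. For i > 1, it would give Qᵢ₋₁ ↔ B, contrary to minimality. Likewise, no Qᵢ is in the bucket of A.

For each i, take a directed path in M from Qᵢ to A or B. This path leaves the bucket of Qᵢ. Let X₁, …, Xₘ be the starting nodes of its outer edges, in order, and let Xₘ₊₁ be its final node. The outer edge out of Xⱼ ends in the bucket of Xⱼ₊₁. By Lemma 12 and (Z3), Xⱼ → Xⱼ₊₁ is in M₀. Thus Qᵢ′ := X₁ lies in the bucket of Qᵢ and has a directed path to A or B in M₀.

By Lemma 12 again, G contains the walk A •→ Q₁′ ↔ ⋯ ↔ Qₖ′ ←• B. Removing the portions between repeated nodes leaves an inducing path in the MAG M₀, a contradiction. ∎
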